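\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\tcalA}{\widetilde{\mathcal{A}}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Mred}{\widetilde{\mathcal{M}}_{\mathrm{red}}}
\newcommand{\kopt}{\kappa_{\mathrm{opt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title[Detune-then-optimize]{Detune-then-optimize: Sharp limits of real pointwise
feedbacks as preconditioners for Helmholtz control on cubes}
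\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedback transformation can greatly reduce the condition number of an optimal
control problem. For the Neumann problem $-\Delta x+\gamma x=u$ with distributed
control and observation and $\gamma\ge0$, a constant gain makes the condition number
bounded in $\gamma$ and in the regularization parameter $\alpha$. In this work we
study how much of this survives for $\gamma<0$ on the cube $(0,\pi)^d$, if the gain
may be any bounded real function of the space variable. For $d=1$, an oscillating
gain restores a uniform bound. For $d=2$ and fixed $p\ge4$, we construct gains with
condition number $O(\alpha^{-1/3}\log^4(1/\alpha))$ for all $\gamma\ge-\alpha^{-p}$,
and we prove that the optimum is exactly of order $\alpha^{-1/3}$ for most
$\gamma\in[-2X,-X]$ whenever $\alpha^{-4}\le X\le\alpha^{-p}$. For $d\ge3$ and every
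$\gamma\le-\alpha^{-4}$, the optimum is of order $\alpha^{-1}$, so that no such
feedback improves on a small constant shift by more than a constant factor. The
feedbacks attaining these orders open a spectral gap inside the spectrum. No
stabilizing pointwise feedback is robust in $\gamma$.
\end{abstract}

\maketitle

\section{Introduction}
The convergence of conjugate gradient methods in optimal control depends on how the
feasible set is parametrized. Substituting a state feedback for part of the control
changes this parametrization. The idea is known as prestabilization in predictive
control \cite{RKR,MKC}. Preuster, Schiela, Schaller and Stoll \cite{PSSS} recently
developed it into a preconditioning technique for partial differential equations and
proved upper bounds on the resulting condition numbers. Here we ask how small these
condition numbers can be made.

We consider the elliptic model problem of \cite[Subsection~4.2]{PSSS},
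\begin{equation}\label{eq:OCP}
 \min_{(x,u)}\ \frac12\|x-y_{\mathrm{ref}}\|^2+\frac\alpha2\|u\|^2
 \quad\mathrm{s.t.}\quad \calA x:=-\Delta x+\gamma x=u,
\end{equation}
where
\begin{enumerate}[label=(\roman*)]
\item the domain is $\Omega=(0,\pi)^d$ with homogeneous Neumann conditions,
\item $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $0<\alpha\le\frac12$,
\item the reaction coefficient $\gamma\in\R$ may be negative, so that the Helmholtz
equation is included.
\end{enumerate}
The feedbacks $\calK$ admitted in \cite[Assumption~3.2]{PSSS} are bounded on
$L^2(\Omega)$. If such an operator is also local, that is, if it does not enlarge
supports, then it is a multiplication operator. We therefore study the
\emph{pointwise feedbacks}
\begin{equation}\label{eq:feedback}
 u=\calK x+v=-Vx+v,\qquad V\in L^\infty(\Omega;\R),
\end{equation}
with no restriction on the size, sign or smoothness of $V$. The constraint becomes
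$\tcalA x=v$ with $\tcalA=\calA+V$, and the reduced Hessian is given by
\begin{equation}\label{eq:hessian}
 \langle v,\Mred v\rangle=\|x\|^2+\alpha\|\calA x\|^2,\qquad x=\tcalA^{-1}v.
\end{equation}
We denote its condition number by $\kappa=\kappa(\alpha,\gamma,V)$ and set
$\kappa=\infty$ if $\tcalA$ is not invertible. The same number governs the projected
preconditioned conjugate gradient method \cite[Subsection~3.2]{PSSS}. The object of
this work is
\[
 \kopt(\alpha,\gamma):=\inf_{V\in L^\infty(\Omega;\R)}\kappa(\alpha,\gamma,V).
\]
For $\gamma=0$, the bound $\kopt\le9$ is obtained in \cite{PSSS}. The constant gain
$V=\alpha^{-1/2}$ corresponds to the preconditioner of Pearson and Wathen \cite{PW}
and gives $\kappa\le2$ for all $\gamma\ge0$. For negative $\gamma$, the answer depends
on the dimension. Throughout, $c,C>0$ denote constants that depend at most on $d$,
and any further dependence is shown by a subscript.

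\begin{theorem}\label{thm:main}
Consider \eqref{eq:OCP} with the feedbacks \eqref{eq:feedback}, and let $p\ge4$.
\begin{enumerate}[label=(\roman*)]
\item If $d=1$, then $\kopt(\alpha,\gamma)\le C$ for all $\gamma\in\R$.
\item If $d=2$, then $\kopt(\alpha,\gamma)\le C_p\,\alpha^{-1/3}\log^4(1/\alpha)$ for
all $\gamma\ge-\alpha^{-p}$. Moreover, if $\alpha^{-4}\le X\le\alpha^{-p}$, then
\[
 c\,\alpha^{-1/3}\le\kopt(\alpha,\gamma)\le C_p\,\alpha^{-1/3}
\]
for all $\gamma\in[-2X,-X]$ outside a set of measure at most $C_p\,\alpha^{1/8}X$.
\item If $d\ge3$, then $\kopt(\alpha,\gamma)\le C\alpha^{-1}$ for all $\gamma\in\R$,
and $\kopt(\alpha,\gamma)\ge c\,\alpha^{-1}$ for all $\gamma\le-\alpha^{-4}$.
\end{enumerate}
\end{theorem}

Hence, in the worst case over polynomially bounded $\gamma$, the optimal exponents of
$1/\alpha$ are $0$, $1/3$ and $1$. The first two cannot be reached by the design
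principles of \cite{PSSS}. We will see that making $\tcalA$ coercive forces
$\kappa\to\infty$ as $\gamma\to-\infty$, and that constant gains have worst-case
exponents of at least $1/3$ for $d=1$ and $3/5$ for $d=2$.

The exponent $1/3$ is suggested by a simple count. On the square, about $g$
eigenvalues of $\calA$ lie in $(-g,g)$. Moving each of them out of this interval
takes its own Fourier mode of $V$ with amplitude $g$, so that $\|V\|^2\approx g^3$.
The cost functional tolerates $\|V\|^2\approx1/\alpha$. This gives
$g\approx\alpha^{-1/3}$ and $\kappa\approx1/(\alpha g^2)\approx\alpha^{-1/3}$.

Both the realness and the locality of the feedback matter. The complex gain
$V=i\alpha^{-1/2}$ gives $\kappa=1$, which is the factorization of Choi, Farhat,
Murray and Saunders \cite{CFMS}. So does the real nonlocal feedback with
$\tcalA=(\calA^2+1/\alpha)^{1/2}$. Block preconditioners for Helmholtz control are
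analyzed in \cite{KRT}. Our constructions borrow two ideas from the study of band
gaps, namely superposing Bragg gratings \cite{Maiwald} and using separable potentials
\cite{DFG}. See also \cite{BE,KO} for opening and maximizing gaps of periodic
operators. We are not aware of earlier work that determines the order of $\kopt$ for
negative $\gamma$. Our results concern the condition number of the continuous
problem. We make no claim about iteration counts or about the cost of solving with
the indefinite operator $\tcalA$.

\section{Pointwise feedbacks and their condition number}
In this part, we express $\kappa$ through two operator norms, examine stabilizing and
constant feedbacks, and settle the one-dimensional case.

\subsection{Basic estimates}
We abbreviate
\[
 \delta:=\alpha^{-1/2},\qquad E:=-\gamma,\qquad \calW:=(\calA^2+\delta^2)^{1/2}.
\]
Lebesgue measure is normalized so that $\Omega$ and the torus $(\R/2\pi\Z)^d$ have
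measure one. Even reflection then embeds $L^2(\Omega)$ isometrically into $L^2$ of
the torus. There, $\calW$ acts on $e_\xi(\omega)=e^{i\xi\cdot\omega}$, $\xi\in\Z^d$,
as multiplication by
\[
 w(\xi):=\big((|\xi|^2-E)^2+\delta^2\big)^{1/2}.
\]
The Neumann eigenfunctions are
$\varphi_\xi(\omega)=\prod_i\cos(\xi_i\omega_i)=2^{-d}\sum_\sigma e_{\sigma\xi}(\omega)$,
where $\sigma$ runs over all sign changes of the coordinates. They satisfy
$|\varphi_\xi|\le1$ and $\|\varphi_\xi\|^2\ge2^{-d}$. Complexification does not change
operator norms, so we may use complex test functions. Let $s_-$ and $s_+$ be the best
constants in
\[
 s_-\|\calW x\|\le\|\tcalA x\|\le s_+\|\calW x\|,\qquad x\in\operatorname{dom}\calA.
\]

\begin{proposition}\label{prop:basic}
For every $V\in L^\infty(\Omega;\R)$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\kappa=(s_+/s_-)^2$ and $s_-\le1\le s_+$.
\item $\|V\calW^{-1}\|=\|\calW^{-1}V\|\le2s_+$, and
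$s_-\|x\|\le\|\calW^{-1}\tcalA x\|$ for all $x\in\operatorname{dom}\calA$.
\item If $\|V\|_\infty\le b\delta$ and $\tcalA$ has no eigenvalue in $(-g,g)$, where
$0<g\le\delta$, then $\kappa\le4(1+b)^4\delta^2/g^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The right-hand side of \eqref{eq:hessian} is $\alpha\|\calW x\|^2$. Further,
$\|\tcalA\varphi_\xi\|/\|\calW\varphi_\xi\|\to1$ as $|\xi|\to\infty$.

(ii): We have $\|Vx\|\le\|\tcalA x\|+\|\calA x\|\le2s_+\|\calW x\|$, and
$\calW^{-1}V$ is the adjoint of $V\calW^{-1}$. If $s_->0$, self-adjointness of
$\tcalA$ gives
$\|x\|^2=\langle\calW^{-1}\tcalA x,\calW\tcalA^{-1}x\rangle
\le\|\calW^{-1}\tcalA x\|\,\|x\|/s_-$.

(iii): Here $s_+\le1+b$ and
$\|\calW x\|\le\|\tcalA x\|+(1+b)\delta\|x\|\le2(1+b)(\delta/g)\|\tcalA x\|$.
\end{proof}

Up to a constant, part (iii) is the estimate of \cite[Proposition~3.3]{PSSS}. The
second inequality in (ii) is the source of our main lower bound. It allows us to
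measure the residual of a test function in the weak norm $\|\calW^{-1}\cdot\|$, in
which nonresonant frequencies are negligible.

\subsection{Stabilizing and constant feedbacks}
The next result describes what the simplest feedbacks achieve. We write
$E_+=\max\{E,0\}$.

\begin{proposition}\label{prop:simple}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The constant gain $V=2E_++\delta$ gives $\kappa\le4(1+E_+/\delta)^2$.
\item For every $\gamma$, some constant gain with $|V|\le\frac12$ gives
$\kappa\le C\alpha^{-1}$.
\item If $E\ge1$ and $\tcalA$ is positive semidefinite, then
$\kappa\ge cE^2/(\delta^2+E)$.
\item If $d\in\{1,2\}$ and $E=\alpha^{-2d/(2d+1)}$, then every constant gain gives
$\kappa\ge c\,\alpha^{-(2d-1)/(2d+1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Every eigenvalue $\mu\ge-E_+$ of $\calA$ satisfies $\mu+V\ge|\mu|+\delta$. Hence
$s_-\ge1$, while $s_+\le1+V/\delta$.

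(ii): The eigenvalues of $-\Delta$ are integers. Choose $\gamma+V\in\Z+\frac12$ and
apply Proposition~\ref{prop:basic}(iii) with $g=\frac12$.

(iii): Fix a real $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$. Then
$0\le\langle\tcalA\chi,\chi\rangle\le C-E+\|V\chi\|$. For
$x=\chi e^{i\sqrt E\omega_1}$ we obtain
$E-C\le\|Vx\|\le2s_+\|\calW x\|\le Cs_+(\sqrt E+\delta)$. The claim follows from
$\kappa\ge s_+^2\ge1$.

(iv): Choosing squares greedily shows that every $y\in[E/2,3E/2]$ lies within
$CE^{1/(2d)}=C\delta^2/E\le C\delta$ of an eigenvalue of $-\Delta$. If $|V|\le E/2$,
we test with an eigenfunction for $y=E-V$ and get $s_-\le C\delta/E$. Otherwise we
take $y=E$ and get $2s_+\ge\|V\calW^{-1}\|\ge cE/\delta$. In both cases
$\kappa\ge cE^2/\delta^2$.
\end{proof}

By (iii), no stabilizing pointwise feedback is robust in $\gamma$. By (iv), optimal
gains in dimensions one and two must vary in space.

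\subsection{Illustrative one-dimensional example}\label{subsec:1d}
The first instability interval of the Mathieu operator
$-\partial^2+2\tau\cos2\omega$ has endpoints $1\pm\tau+O(\tau^2)$, see
\cite[\S28.6, \S28.17]{DLMF}. By rescaling, there is $\tau_0\in(0,1)$ such that for
integers $l\ge1$ and $0<a\le\tau_0l^2$,
\begin{equation}\label{eq:mathieu}
 -\partial^2\pm2a\cos(2l\omega)\quad\text{has no $2\pi$-periodic eigenvalue in }
 \big[l^2-\tfrac34a,\ l^2+\tfrac34a\big].
\end{equation}
By even reflection, the same holds for the Neumann eigenvalues on $(0,\pi)$. We write
$\calQ=\{0,1,4,9,\dots\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $E\le(1+1/\tau_0)\delta$ we use Proposition~\ref{prop:simple}(i). For larger $E$
with $\dist(E,\calQ)\ge\delta$ we use $V=0$. In the remaining case there is $l$ with
$|l^2-E|<\delta$, hence $\delta\le\tau_0l^2$, and we set
\[
 V(\omega)=E-l^2+2\delta\cos(2l\omega).
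\]
By \eqref{eq:mathieu}, Proposition~\ref{prop:basic}(iii) applies with $b=3$ and
$g=\frac34\delta$.
\end{proof}

\section{A lower bound for the feedback-transformed problem}\label{sec:lower}
In one dimension, a single Fourier mode of $V$ detunes all resonant eigenfunctions at
once. In this part we show that $\kappa$ is large whenever each Fourier mode can act
only on a small fraction of them. For a nonempty finite set $\Lambda\subset\Z^d$, we
measure this fraction by
\[
 \theta(\Lambda):=\sup_{q\in\Z^d\setminus\{0\}}\ \frac1{\#\Lambda}
 \sum_{\xi\in\Lambda}\frac{\delta^2}{w(\xi+q)^2}.
\]

\begin{assumption}\label{ass:spread}
There are $R,b\ge1$ such that for every $t\in[-R\delta,R\delta]$ there is a nonempty
set $\Lambda_t\subset\Z^d$, invariant under sign changes of the coordinates, with
\begin{enumerate}[label=(\roman*)]
\item $\big||\xi|^2-E-t\big|\le(\delta+|t|)/R$ for all $\xi\in\Lambda_t$,
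\item $\theta(\Lambda_t)\le bR^{-2}$.
\end{enumerate}
\end{assumption}

The parameter $t$ accounts for the mean value of $V$, which shifts all eigenvalues
together. The assumption involves only lattice points and no feedback.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:spread} hold. Then $\kopt(\alpha,\gamma)\ge cR^2/b$.
\end{proposition}
\begin{proof}
Fix $V$. We first bound $V$ outside a small set, which is needed because $V$ may be
huge where the resonant eigenfunctions vanish. Let
\[
 \rho:=\frac1{\#\Lambda_0}\sum_{\xi\in\Lambda_0}\varphi_\xi^2
 =\frac{4^{-d}}{\#\Lambda_0}\sum_{\sigma,\sigma'}\sum_{\xi\in\Lambda_0}
 e_{\sigma\xi-\sigma'\xi}.
\]
The Fourier coefficients of $\rho$ are nonnegative and sum to one, and
$\hat\rho(0)\ge2^{-d}$. On $\Lambda_0$ we have $w^2\le2\delta^2$. Hence, for $q\ne0$,
the fraction of $\xi\in\Lambda_0$ with $\xi+q\in\Lambda_0$ is at most
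$2\theta(\Lambda_0)$. If $\sigma\xi-\sigma'\xi=q$, then $\sigma'\xi$ is such a point.
Thus $\hat\rho(q)\le2bR^{-2}$ for $q\ne0$, and Parseval's identity gives
$\|\rho-\hat\rho(0)\|^2\le2bR^{-2}$. By Chebyshev's inequality,
\[
 Z:=\{\omega\in\Omega:\rho(\omega)<2^{-d-1}\}\quad\text{satisfies}\quad|Z|\le CbR^{-2}.
\]
For $V_1:=V\mathbf 1_{\Omega\setminus Z}$, Proposition~\ref{prop:basic}(ii) yields
\begin{equation}\label{eq:V1}
 \|V_1\|^2\le\frac{2^{d+1}}{\#\Lambda_0}\sum_{\xi\in\Lambda_0}\|V\varphi_\xi\|^2
 \le2^{d+4}s_+^2\delta^2.
\end{equation}
If $\|V_1\|>R\delta$, then $\kappa\ge s_+^2\ge2^{-d-4}R^2$ and we are done. Otherwise
$t:=-\int_\Omega V_1$ satisfies $|t|\le\|V_1\|\le R\delta$. For $\xi\in\Lambda_t$ we
split
\begin{equation}\label{eq:split}
 \tcalA\varphi_\xi=(|\xi|^2-E-t)\varphi_\xi+V\mathbf 1_Z\varphi_\xi+(V_1+t)\varphi_\xi
\end{equation}
and apply $\calW^{-1}$ to each term. By Assumption~\ref{ass:spread}(i) and
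\eqref{eq:V1}, the first has norm at most $(\delta+|t|)/(R\delta)\le Cs_+/R$. The
second has norm at most $\|\calW^{-1}V\|\,|Z|^{1/2}\le Cs_+\sqrt b/R$. For the third
we pass to the torus, where $V_1+t$ has mean zero. Convexity and the symmetry of
$\Lambda_t$ give
\begin{align*}
 \frac1{\#\Lambda_t}\sum_{\xi\in\Lambda_t}\|\calW^{-1}(V_1+t)\varphi_\xi\|^2
 &\le\frac1{\#\Lambda_t}\sum_{\xi\in\Lambda_t}\|\calW^{-1}(V_1+t)e_\xi\|^2\\
 &=\sum_{q\ne0}\frac{|\hat V_1(q)|^2}{\#\Lambda_t}\sum_{\xi\in\Lambda_t}\frac1{w(\xi+q)^2}
 \le\frac{\|V_1\|^2}{\delta^2}\,\theta(\Lambda_t)\le\frac{Cs_+^2b}{R^2}.
\end{align*}
Hence some $\xi\in\Lambda_t$ satisfies
$\|\calW^{-1}\tcalA\varphi_\xi\|\le Cs_+\sqrt b/R$. By
Proposition~\ref{prop:basic}(ii), the left-hand side is at least $2^{-d/2}s_-$, which
proves the claim.
\end{proof}

\section{Applications}
We now verify Assumption~\ref{ass:spread} and construct matching feedbacks.
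Subsection~\ref{subsec:cube} treats $d\ge3$. Subsection~\ref{subsec:typical}
determines the order of $\kopt$ on the square for most $\gamma$, and
Subsection~\ref{subsec:all} proves the upper bound for all $\gamma\ge-\alpha^{-p}$.

\subsection{Dimension three and higher}\label{subsec:cube}
Let $\Sigma_n=\{\xi\in\Z^d:|\xi|^2=n\}$. For $d\ge3$, $\epsilon>0$, positive integers
$n\equiv1\pmod4$ and all affine hyperplanes $\Pi$, we have
\begin{equation}\label{eq:spheres}
 \#\Sigma_n\ge c_\epsilon n^{(d-2)/2-\epsilon},\qquad
 \#(\Sigma_n\cap\Pi)\le C_\epsilon n^{(d-3)/2+\epsilon}.
\end{equation}
For $d=3$ these are classical, and the second holds for every $n\ge1$, see
\cite[\S2.1, \S2.3]{BR}. The first rests on Siegel's theorem, so $c_\epsilon$ is
ineffective. The case $d>3$ follows by fixing $d-3$ coordinates. For the first bound,
take them even with sum of squares at most $n/2$. For the second, leave free a
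coordinate in which the normal of $\Pi$ is nonzero.

\begin{proposition}\label{prop:cube}
Let $d\ge3$ and $0<\epsilon<\frac14$. Then for all $\gamma\le-1$,
\[
 \kopt(\alpha,\gamma)\ge c_\epsilon
 \min\big\{\alpha^{-1},\ \alpha^{1/2}|\gamma|^{1/2-2\epsilon}\big\}.
\]
\end{proposition}
\begin{proof}
Set $R^2=\min\{\delta^2/4,\,E^{1/2-2\epsilon}/\delta\}$. As $\kappa\ge1$, we may
assume $R\ge1$ and $E\ge64$. Then $\delta\le E^{1/2}$ and $R\delta\le E^{1/2}$. Given
$|t|\le R\delta$, choose $n\equiv1\pmod4$ with $|n-E-t|\le2\le\delta/R$ and put
$\Lambda_t=\Sigma_n$. Note that $n\ge E/2$. For $q\ne0$ and $m\in\Z$, the points
$\xi\in\Sigma_n$ with $|\xi+q|^2=m$ lie in a hyperplane. Thus \eqref{eq:spheres} gives
\[
 \theta(\Sigma_n)\le C_\epsilon E^{-1/2+2\epsilon}\sum_{m\in\Z}
 \frac{\delta^2}{(m-E)^2+\delta^2}\le C_\epsilon\delta E^{-1/2+2\epsilon}
 \le C_\epsilon R^{-2},
\]
and Proposition~\ref{prop:lower} applies.
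\end{proof}

Choosing $\epsilon=1/16$ and recalling Proposition~\ref{prop:simple}(ii) proves
Theorem~\ref{thm:main}(iii).

\subsection{The square: most reaction coefficients}\label{subsec:typical}
From now on $d=2$ and $p\ge4$ is fixed. We may assume that $\delta$ exceeds a
threshold depending on $p$. For smaller $\delta$, the upper bounds in
Theorem~\ref{thm:main}(ii) follow from Proposition~\ref{prop:simple}(ii), and the
exceptional set may be the whole interval. We write
\[
 \Lambda(y,h):=\big\{\xi\in\Z^2:\big||\xi|^2-y\big|\le h\big\},\qquad
 r(n):=\#\Sigma_n.
\]
Shiu's theorem \cite[Theorem~1]{Shiu}, applied to the multiplicative function $r/4$,
states that $\sum_{y-h<n\le y}r(n)\le C_\beta h$ for $0<\beta<\frac12$ and
$y^\beta\le h\le y$. In particular,
\begin{equation}\label{eq:shiu}
 \#\Lambda(y,h)\le C_ph\qquad\text{if }y\le3\delta^{2p}
 \text{ and }\delta^{1/2}\le h\le y/4.
\end{equation}
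We also need that most thin annuli are well populated and contain few repeated
differences. Statements of this kind are familiar, cf.\ \cite{HR,BR}. The versions
below are proved in Appendices~\ref{app:population} and~\ref{app:differences}.

\begin{lemma}\label{lem:population}
Let $\epsilon>0$ and $1\le h\le X^{1/2}$. Then $\#\Lambda(y,h)\ge ch$ for all
$y\in[X/2,3X]$ outside a set of measure at most $C_\epsilon X^{1+\epsilon}/h$.
\end{lemma}

\begin{lemma}\label{lem:differences}
Let $1\le H\le X$. For all $E\in[X,2X]$ outside a set of measure at most
$CX^{1/2}H^{5/2}$, the set $\calS=\Lambda(E,H)$ satisfies
\begin{equation}\label{eq:sidon}
 \#\{\xi\in\calS:\xi+q\in\calS\}\le2\qquad\text{for all }q\ne0.
\end{equation}
\end{lemma}

\textbf{The exceptional set.} Let $\delta^8\le X\le\delta^{2p}$ and set
$R=\delta^{1/3}$ and $H=3\delta^{4/3}$. Consider the lengths $h_j=2^{j-1}\delta^{2/3}$
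with $j\ge0$ and $h_j\le\delta$. We call $E\in[X,2X]$ \emph{regular} if
\eqref{eq:sidon} holds for $\calS=\Lambda(E,H)$ and
\begin{equation}\label{eq:populated}
 \#\Lambda(E+ih_j,h_j)\ge ch_j\qquad\text{for all such $j$ and all integers }|i|\le4R,
\end{equation}
where $c$ is the constant of Lemma~\ref{lem:population}. By the two lemmas with
$\epsilon=1/(24p)$, the remaining $E$ have measure at most
\[
 CX^{1/2}\delta^{10/3}+C_pX^{1+\epsilon}R\,\delta^{-2/3}\le C_p\delta^{-1/4}X
 =C_p\alpha^{1/8}X.
\]
The second assertion of Theorem~\ref{thm:main}(ii) is therefore a consequence of the
following result.

\begin{proposition}\label{prop:typical}
Let $E$ be regular. Then $\kopt(\alpha,\gamma)\ge c\delta^{2/3}$. Conversely, there is
$c_p>0$ such that the gain
\begin{equation}\label{eq:bragg}
 V(\omega)=a\sum_{\zeta\in\Lambda(E,a/2)}\cos(2\zeta\cdot\omega),\qquad
 a=c_p\delta^{2/3},
\end{equation}
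gives $\kappa\le C_p\delta^{2/3}$.
\end{proposition}
\begin{proof}
For the lower bound, let $|t|\le R\delta$ and
$h=(\delta+|t|)/R\in[\delta^{2/3},2\delta]$. Choose $j$ with $2h_j\le h<4h_j$. Since
$|t|<4Rh_j$, there is an integer $|i|\le4R$ with $|t-ih_j|\le h_j$. The set
$\Lambda_t=\Lambda(E+ih_j,h_j)$ satisfies Assumption~\ref{ass:spread}(i), and it is
contained in $\calS$ because $|t|+h\le H$. Outside $\calS$ we have $w>H$. Hence
\eqref{eq:sidon} and \eqref{eq:populated} give
\[
 \theta(\Lambda_t)\le\frac2{\#\Lambda_t}+\frac{\delta^2}{H^2}\le CR^{-2},
\]
and Proposition~\ref{prop:lower} applies.

For the upper bound, put $\Lambda=\Lambda(E,a/2)\subset\calS$. By symmetry,
$V=a\sum_{\zeta\in\Lambda}e_{2\zeta}$ is even in each coordinate. Let $P$ be the
orthogonal projection onto the frequencies in $\calS$, and let $P^\perp=I-P$. As in
Zygmund's argument \cite{Zyg}, property \eqref{eq:sidon} and the Cauchy--Schwarz
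inequality show that every $f=Pf$ on the torus satisfies
\[
 \|f\|_{L^4}^4=\|f\|^4+\sum_{q\ne0}\Big|\sum_\xi\hat f(\xi+q)\overline{\hat f(\xi)}\Big|^2
 \le3\|f\|^4.
\]
As $V(\omega)=f(2\omega)$ for such an $f$, H\"older's inequality gives
$\|VP\|^2\le3\|V\|^2=3a^2\#\Lambda$. By \eqref{eq:shiu} we have $\#\Lambda\le C_pa$,
so we can fix $c_p\le1$ such that
\begin{equation}\label{eq:sizes}
 \|V\|_\infty\le a\,\#\Lambda\le\delta^{4/3},\qquad
 \|VP\|^2\le\tfrac12a\delta^{4/3}\le\delta^2.
\end{equation}
In particular, $s_+\le1+\|VP\|/\delta+\|V\|_\infty/H\le3$.

Next we compute $PVP$. For $\zeta\in\Lambda$, the set
$\{\xi\in\calS:\xi+2\zeta\in\calS\}$ is invariant under the involution
$\xi\mapsto-\xi-2\zeta$ and contains its only fixed point $-\zeta$. Its cardinality is
thus odd, and by \eqref{eq:sidon} it equals $\{-\zeta\}$. Consequently,
$PVP\varphi_\xi=a\varphi_\xi$ for $\xi\in\Lambda$ and $PVP\varphi_\xi=0$ for
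$\xi\in\calS\setminus\Lambda$. On $L^2(\Omega)$, the block $P\tcalA P$ is therefore
diagonal with entries of modulus at least $a/2$.

By \eqref{eq:sizes}, the block $P^\perp\tcalA P^\perp$ has an inverse of norm at most
$\frac12\delta^{-4/3}$. Hence its Schur complement differs from $P\tcalA P$ by at most
$\frac12\delta^{-4/3}\|VP\|^2\le a/4$ in norm. For $\tcalA x=v$, block elimination
yields
\[
 \|Px\|\le\frac8a\|v\|,\qquad\delta^{4/3}\|P^\perp x\|\le\|v\|+\delta\|Px\|.
\]
Using \eqref{eq:sizes} once more, we obtain
$\|\calW x\|\le\|v\|+\|Vx\|+\delta\|x\|\le C(\delta/a)\|v\|$. Thus $s_-\ge ca/\delta$
and $\kappa\le C\delta^2/a^2$.
\end{proof}

\subsection{The square: all reaction coefficients}\label{subsec:all}
The feedback \eqref{eq:bragg} relies on \eqref{eq:sidon}, which fails for moderate
$E$ and for exceptional large $E$. To cover these cases we use a separable gain. Its
building block is a one-dimensional potential with many prescribed gaps. The proof of
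the next lemma is given in Appendix~\ref{app:gaps}.

\begin{lemma}\label{lem:gaps}
There is $c_0\in(0,\frac12)$ with the following property. Let $N\ge3$ and
$1\le a\le c_0D/\log^2N$. Let $S\subset\{1,\dots,N\}$ be such that the numbers $0$ and
$l^2$, $l\in S$, have mutual distances at least $D$. Then there are signs
$\varepsilon_l=\pm1$ such that
\[
 U(\omega)=2a\sum_{l\in S}\varepsilon_l\cos(2l\omega)\quad\text{satisfies}\quad
 \|U\|_\infty\le Ca\sqrt{\#S\,\log N},
\]
and $\lambda\in\R$ is not a Neumann eigenvalue of $\calH=-\partial^2+U$ on $(0,\pi)$
in either of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\dist(\lambda,\calQ)\ge a/16$ and $|\lambda-l^2|\ge D/2$ for all $l\in S$,
\item $|\lambda-l_0^2|\le a/2$ for some $l_0\in S$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:all}
For every $E\le\delta^{2p}$ there is a pointwise feedback with
$\kappa\le C_p\delta^{2/3}\log^4\delta$.
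\end{proposition}
\begin{proof}
For $E\le\delta^{4/3}$ we use Proposition~\ref{prop:simple}(i). Let $E>\delta^{4/3}$
and set
\[
 D=\delta^{2/3}/100,\qquad N=\lceil\delta^p\rceil,\qquad a=c_0D/\log^2N.
\]
The squares above $E/4$ have mutual distances at least $\sqrt E\ge100D$. Hence there
is $E'\in[E,E+20D]$ with
\begin{equation}\label{eq:shift}
 \dist(E',\calQ)\ge2D,\qquad\dist(E'/2,\calQ)\ge2D,
\end{equation}
because these conditions exclude at most one interval of length $4D$ and one of
length $8D$.

For positive integers $j$ with $j^2>E'/2$, put $\mu_j=E'-j^2$. These numbers are at
least $100D$ apart, and \eqref{eq:shift} gives $|\mu_j|\ge2D$ and
$\mu_j\le E'/2-2D$. We call $j$ \emph{active} if $|l_j^2-\mu_j|\le a/4$ for some
integer $l_j\ge0$. We fix one $l_j$ for each active $j$ and collect them in the set
$S$. Then $D\le l^2\le E'/2-D$ for all $l\in S$, and $S$ satisfies the hypotheses of
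Lemma~\ref{lem:gaps}. The points $(j,l_j)$ lie in $\Lambda(E',\delta^{2/3})$, so
$\#S\le C_p\delta^{2/3}$ by \eqref{eq:shiu}. With $U$ from Lemma~\ref{lem:gaps}, we
define
\[
 V(\omega_1,\omega_2)=E-E'+U(\omega_1)+U(\omega_2),\qquad\text{so that}\quad
 \|V\|_\infty\le C_p\delta.
\]
The eigenvalues of $\tcalA$ are the numbers $\lambda+\mu-E'$, where $\lambda\ge\mu$
are Neumann eigenvalues of $\calH$.

Suppose that $|\lambda+\mu-E'|<a/16$. Then $\lambda>E'/2-a/32$, so
$\lambda-l^2\ge D/2$ for all $l\in S$. By case (a) of the lemma, there is an integer
$j\ge0$ with $|\lambda-j^2|<a/16$. By \eqref{eq:shift} we have $j^2>E'/2$, and
therefore $|\mu-\mu_j|<a/8$. If $j$ is active, then $|\mu-l_j^2|<a/2$, which
contradicts case (b). If $j$ is not active, then $\dist(\mu,\calQ)>a/8$ and
$|\mu-l^2|\ge100D-a$ for all $l\in S$, which contradicts case (a). Hence
Proposition~\ref{prop:basic}(iii) applies with $g=a/16$ and gives
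$\kappa\le C_p\delta^2/a^2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The gains in Propositions~\ref{prop:simple}(i),(ii) and~\ref{prop:all} and in
Subsection~\ref{subsec:1d} give the same orders when inserted into the general
estimate of \cite[Proposition~3.3]{PSSS}. Minimizing that estimate over all pointwise
feedbacks thus produces the correct worst-case exponent in every dimension. We do not
know whether the factor $\log^4(1/\alpha)$ can be removed for all
$\gamma\ge-\alpha^{-p}$, and we have not optimized the threshold $\alpha^{-4}$.
\end{remark}

\appendix
\section{Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:population}}\label{app:population}
Let $K=\sqrt X$, $k=\sqrt y\in[K/2,2K]$ and $\varrho=h/(5K)$. Fix a smooth radial
$\psi\ge0$ with integral one and support in the unit disc, and put
$\psi_\varrho=\varrho^{-2}\psi(\cdot/\varrho)$. Let $\nu_k$ be the uniform probability
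measure on the circle of radius $k$, and define
\[
 F(k)=\sum_{\xi\in\Z^2}(\nu_k*\psi_\varrho)(\xi).
\]
Each summand is at most $C/(K\varrho)\le C/h$. It vanishes unless
$||\xi|-k|\le\varrho$, which implies $\xi\in\Lambda(y,h)$. Hence
$\#\Lambda(y,h)\ge chF(k)$, and it suffices to bound the measure of $\{F<\frac12\}$.

Poisson summation gives
$F(k)=1+\sum_{n\ge1}r(n)J_0(2\pi k\sqrt n)\hat\psi(\varrho\sqrt n)$, where the Fourier
transform $\hat\psi$ is real, radial and rapidly decreasing. Since
$J_0(z)=(2/(\pi z))^{1/2}\cos(z-\pi/4)+O(z^{-3/2})$, we obtain
\[
 |F(k)-1|\le CK^{-1/2}\Big|\sum_{n\ge1}a_ne^{2\pi ik\sqrt n}\Big|+CK^{-3/2}\varrho^{-1/2},
 \qquad a_n=r(n)n^{-1/4}\hat\psi(\varrho\sqrt n).
\]
The mean value theorem of Montgomery and Vaughan \cite{MV} states that
$\int_I|\sum a_ne^{i\lambda_nk}|^2\,\mathrm dk\le\sum|a_n|^2(|I|+C/d_n)$ for every
interval $I$, where $d_n=\min_{m\ne n}|\lambda_m-\lambda_n|$. In our case
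$d_n\ge c/\sqrt n$. The divisor bound for $r(n)$ gives
$\sum|a_n|^2\le C_\epsilon\varrho^{-1-\epsilon}$ and
$\sum|a_n|^2\sqrt n\le C_\epsilon\varrho^{-2-\epsilon}$. As
$\varrho^{-1}=5K/h\le5K$, it follows that
\[
 \int_{K/2}^{2K}|F(k)-1|^2\,\mathrm dk
 \le C_\epsilon\big(\varrho^{-1-\epsilon}+K^{-1}\varrho^{-2-\epsilon}+K^{-2}\varrho^{-1}\big)
 \le C_\epsilon K^{1+\epsilon}/h.
\]
Chebyshev's inequality and $\mathrm dy\le4K\,\mathrm dk$ finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:differences}}\label{app:differences}
We discard all $E$ for which $\calS$ contains two points $\xi$ and $\xi+z$ with
$0<|z|\le3\sqrt H$. Such points satisfy $|\xi|\le2\sqrt X$ and
$|2\xi\cdot z+|z|^2|\le2H$. For fixed $z$, this leaves at most $CX^{1/2}H/|z|$ choices
of $\xi$, and $\sum_z1/|z|\le C\sqrt H$. Each $\xi$ belongs to $\calS$ only for $E$ in
an interval of length $2H$. The discarded set thus has measure at most
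$CX^{1/2}H^{5/2}$.

For any other $E$, let $\xi,\xi+q\in\calS$ with $q\ne0$. Then $|q|>3\sqrt H$, and the
midpoint $m=\xi+q/2$ satisfies
\[
 |m\cdot q|\le H,\qquad\big||m|^2+|q|^2/4-E\big|\le H.
\]
Let $m_\parallel$ and $m_\perp$ be the coordinates of $m$ along and across $q$. Then
$|m_\parallel|\le\sqrt H/3$, and $m_\perp^2$ lies in an interval of length $3H$ that
depends only on $q$ and $E$. Two such midpoints with $m_\perp\ge0$ have squared
distance at most $3H+4H/9<9H$, so they coincide. The same holds for $m_\perp<0$. \qed

\subsection{Proof of Lemma~\ref{lem:gaps}}\label{app:gaps}
\textbf{Choice of the signs.} Following Salem and Zygmund \cite{SZ}, we choose
independent uniform signs. With positive probability,
\begin{equation}\label{eq:signs}
 \Big\|\sum_{l\in S\cap I}\varepsilon_l\cos(2l\,\cdot)\Big\|_\infty
 \le C\sqrt{\#(S\cap I)\log N}\qquad\text{for all intervals }I.
\end{equation}
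Indeed, by Bernstein's inequality each supremum is at most twice the maximum over
$16N$ equidistant points, and there are at most $N^2$ sums. Hoeffding's inequality and
a union bound then give \eqref{eq:signs}. We fix such signs, which proves the bound on
$\|U\|_\infty$.

\textbf{Splitting of the operator.} By even reflection, it suffices to show that
$\calH-\lambda$ is injective on $2\pi$-periodic functions. We write
$\calH-\lambda=\calH_0+U'$. In case (a), we take $\calH_0=-\partial^2-\lambda$ and
$S'=S$. In case (b), we add the term $2a\varepsilon_{l_0}\cos(2l_0\omega)$ to this
operator and take $S'=S\setminus\{l_0\}$. Then $U'$ is the part of $U$ indexed by
$S'$. For $c_0\le\tau_0$ we have in both cases, using \eqref{eq:mathieu} in case (b),
\[
 \|\calH_0^{-1}\|\le16/a,\qquad|\lambda-l^2|\ge D/2\quad\text{for all }l\in S'.
\]
Let $G$ be the Fourier multiplier with symbol $m_n=|n^2-\lambda|+a$. Then
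$\|Gx\|\le\|\calH_0x\|+3a\|x\|\le49\|\calH_0x\|$. By operator monotonicity of the
square root,
\begin{equation}\label{eq:heinz}
 G\le49\,|\calH_0|.
\end{equation}

\textbf{Smallness of $U'$.} Let $P_T$ be the projection onto the frequencies $n$ with
$m_n\le T$. The term of $U'$ with index $l$ couples only frequencies $\nu+l$ and
$\nu-l$, $\nu\in\Z$. Treating $|\nu|\ge l$ and $|\nu|<l$ separately, we find
\[
 \max\{m_{\nu+l},m_{\nu-l}\}\ge|\nu^2+l^2-\lambda|+2l|\nu|\ge\min\{l^2,|l^2-\lambda|\}.
\]
Hence only those $l\in S'$ with $l^2\le T$ or $|l^2-\lambda|\le T$ contribute to
$P_TU'P_T$. There are none if $T<D/2$. Otherwise there are at most
$C\min\{T,N^2\}/D$ of them, and they form the intersection of $S$ with at most three
intervals. By \eqref{eq:signs},
\begin{equation}\label{eq:blocks}
 \|P_TU'P_T\|\le Ca\big(\min\{T,N^2\}\log N/D\big)^{1/2}.
\end{equation}
For $i\ge0$, let $T_i=2^ia$ and $Q_i=P_{T_i}-P_{T_i/2}$. Note that $P_{T_0/2}=0$ and
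that $G\ge T_i/2$ on the range of $Q_i$. We decompose
\[
 \langle U'x,y\rangle=\sum_{i\ge0}\langle U'Q_ix,P_{T_i}y\rangle
 +\sum_{i\ge0}\langle U'P_{T_i/2}x,Q_iy\rangle.
\]
Since $a\ge1$, the Cauchy--Schwarz inequality gives
\[
 \sum_{i\ge0}\min\{T_i,N^2\}^{1/2}\|Q_ix\|
 \le\Big(\sum_{i\ge0}\min\{1,N^2/T_i\}\Big)^{1/2}\sqrt2\,\|G^{1/2}x\|
 \le C\sqrt{\log N}\,\|G^{1/2}x\|.
\]
Together with \eqref{eq:blocks} and $\|y\|\le a^{-1/2}\|G^{1/2}y\|$, and the same
bounds with $x$ and $y$ exchanged, this yields
\[
 |\langle U'x,y\rangle|\le C\log N\sqrt{a/D}\;\|G^{1/2}x\|\,\|G^{1/2}y\|
 \le C\sqrt{c_0}\,\|G^{1/2}x\|\,\|G^{1/2}y\|.
\]
Finally, let $(\calH_0+U')x=0$ and test with $y=\operatorname{sign}(\calH_0)x$. By
\eqref{eq:heinz},
\[
 \langle|\calH_0|x,x\rangle=|\langle U'x,y\rangle|
 \le49C\sqrt{c_0}\,\langle|\calH_0|x,x\rangle.
\]
For sufficiently small $c_0$ this forces $x=0$. \qed

\end{document}
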